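# Optimal Routing for Power Minimization With a Fixed Number of Bounded Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the speed scaling model, a link $e$ with load $x>0$ consumes power $\sigma_e+\mu_e x^\alpha$, and each of $K$ demands must follow a single path. We ask whether the total power can be minimized exactly when $K$ is small. We show that it can. For fixed $\alpha\ge 1$ and demand sizes between $1$ and $D$, an optimal routing in a network of size $N$ can be found in time $N^{\mathrm{poly}(K,D)}$. The network may be directed or undirected, and each link may have its own coefficients $\sigma_e,\mu_e\ge0$, not both zero. This unifies the polynomial solvability, for a fixed number of terminal pairs, of directed Steiner networks and of directed edge-disjoint shortest paths. In undirected networks, the result extends to all nondecreasing speed–power curves with a bounded ratio of peak power to unit-load power. Under the Exponential Time Hypothesis, for $\alpha>1$ the exponent must grow polynomially in both $K$ and $D$. For fixed $K$ and unbounded sizes, we give a polynomial-time approximation scheme when the network is undirected or has no startup costs.**

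***Index Terms*—Disjoint paths, exact algorithms, routing, speed scaling, startup cost.**

## I. Introduction

A link that adapts its speed to its traffic draws power according to a speed–power curve, and routing decides where on that curve the link operates. Andrews, Fernández Anta, Zhang, and Zhao [1] introduced the problem of choosing one path per demand so that the total power is least. Their main curve is

$$f_e(0)=0,\qquad f_e(x)=\sigma_e+\mu_e x^\alpha\quad\text{for }x>0. \tag{1}$$

The startup cost $\sigma_e$ rewards demands for sharing a link, while the polynomial term penalizes them for it.

One guarantee in [1] is a ratio of $K+O(1)$ for $K$ equal demands, which the authors note is useful when $K$ is small. This suggests a question that, to our knowledge, has not been studied for these curves. *When the demands are few, is it necessary to approximate at all?*

There are reasons to expect so. Optimal paths may meet and part any number of times, so one cannot simply guess their branch points. The curve $\max\{0,x-1\}$, also considered in [1], encodes edge-disjoint paths, which is NP-hard for two demands in a directed network [14]. Even the curve $x^\alpha$ is NP-hard for two demands in an undirected network if their sizes are far apart (Lemma 1).

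We show that a fixed number of demands of bounded size can nevertheless be routed optimally in polynomial time under (1), in both directed and undirected networks. The proof has two parts. First, every optimal routing is *thin*: its visits to any ball of radius $\rho$ lie on a few subpaths of length $\rho$. Second, a thin routing can be taken apart along regions that are defined by a few balls and crossed by the routing a few times. There are only polynomially many such regions, so dynamic programming applies.

### A. Previous Work

Approximation algorithms for (1) have been studied extensively. Without startup costs, a constant ratio holds for arbitrary demands [17]. With startup costs, the known ratios depend on $\max_e(\sigma_e/\mu_e)^{1/\alpha}$ [1], [12], or are polylogarithmic when the network is undirected and all links have the same ratio $\sigma_e/\mu_e$ [3], [4]. Brand *et al.* [7] study exact algorithms for load-dependent costs in networks of restricted structure.

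For fixed $K$, several special cases are known to be tractable.

- If all $\mu_e=0$, the problem is directed Steiner network, solved in time $N^{O(K)}$ by Feldman and Ruhl [13].
- If all $\sigma_e=0$, $\alpha>1$, and demands are unit, the optimum equals the sum of the terminal distances exactly when edge-disjoint shortest paths exist. Deciding this was posed by Eilam-Tzoreff [11] and solved in undirected graphs by Lochet [15]; see also [5]. The directed case was settled recently [2], [9], [16], with running time $N^{O(K^2)}$. These results do not determine the optimum when such paths do not exist.
- Zhao and Xiao [20] find disjoint paths of minimum total length in undirected graphs in time $N^{2^{O(K^2)}}$. Replacing each link by $K$ parallel links, priced at the successive increments of its curve, solves the undirected problem for unit demands and *convex* curves.
- Unit demands with a common source and a common destination are treated, with nonlinear costs, in [21].

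We allow distinct terminal pairs, startup costs together with congestion, unequal bounded sizes, and directed links, all at once. For undirected unit demands under $\mu_ex^\alpha$, our exponent is polynomial in $K$, while the one obtained from [20] is exponential. For the first two special cases, the specialized algorithms remain faster.

Dynamic programming over regions defined by distances appears in [2], [16], and [20], and our table is closest to that of [16]. For shortest paths, the distances from the $K$ sources are adequate coordinates. Our paths may make detours at every scale, so we need new centers at every scale, and the main work is to forget the old ones. We do this with a directed analogue of the Whitney decomposition [19]. That linear growth yields small separators in undirected graphs is due to Campbell *et al.* [8]. Choosing the lighter of an in-ball and an out-ball is a standard device in directed decompositions, e.g., [6].

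## II. Model and Results

The network $G=(V,E)$ is directed or undirected, has no loops, and has size $N=|V|+|E|$. There are $K\ge2$ demands, since a single demand is a shortest-path problem. Demand $i$ has a size $d_i\in[1,D]$, a source $s_i$, and a destination $t_i\neq s_i$ reachable from $s_i$. A *routing* consists of one simple $s_i$–$t_i$ path $P_i$ for each $i$. The problem is

$$\min\ \sum_e f_e(x_e),\qquad\text{where } x_e=\sum_{i:\,e\in P_i}d_i .$$

We write Opt for the optimal value. All curves are nondecreasing with $f_e(0)=0$. In (1), we assume $\alpha\ge1$, $\sigma_e,\mu_e\ge0$, and $\sigma_e+\mu_e>0$. Evaluating a curve, adding, and comparing each count as one operation.

We first show that both $K$ and $D$ must be restricted. Part (i) adapts the hardness of finding two disjoint paths of which one is shortest [11]. ETH denotes the Exponential Time Hypothesis.

*Lemma 1:* Fix $\alpha>1$, and consider undirected networks with $f_e(x)=x^\alpha$.

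(i) For $K=2$ the problem is NP-hard, and under ETH it cannot be solved in time $N^{D^{o(1)}}$.

(ii) For $D=1$, under ETH it cannot be solved in time $F(K)N^{o(K)}$ for any computable $F$.

*Proof:* (i) Take a 3-CNF formula with $n$ clauses. A *conflict* is a pair of complementary literal occurrences. We may assume that there are $k\ge1$ conflicts.

Create nodes $z_0,\dots,z_n$. For each occurrence in clause $j$, add a new path from $z_{j-1}$ to $z_j$, called a track. The track has one special link for each conflict of the occurrence. Special links are separated from each other, and from the ends of the track, by paths of $4k+2$ links. For conflict $l$, with special links $ab$ and $a'b'$, add nodes $g_l,g_l'$ and links $g_la$, $g_la'$, $bg_l'$, $b'g_l'$. Finally, add the links $s_1g_1$, $g_k't_1$, and $g_l'g_{l+1}$ for $l<k$. Demand 1 has size $D$, the least integer with $D^{\alpha-1}>|E|$. Demand 2 has size 1 and goes from $z_0$ to $z_n$.

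The shortest $s_1$–$t_1$ paths have $\ell=4k+1$ links, and they correspond to choosing one special link from each conflict. Such a path uses two of the three links at every $g_l$ and $g_l'$. A link-disjoint path for demand 2 therefore follows one track per clause, with no two of these tracks in conflict. Conversely, any such choice of tracks leaves a shortest path free. So a link-disjoint routing with $P_1$ shortest exists if and only if the formula is satisfiable.

Such a routing costs at most $\ell D^\alpha+|E|$. Every other routing costs at least $\ell D^\alpha+D^{\alpha-1}$, which is more. Both claims follow, since $N$ and $D$ are polynomial in the size of the formula.

(ii) The cost is at least the sum of the terminal distances, with equality exactly for edge-disjoint shortest paths. Under ETH, the existence of such paths in undirected graphs with unit lengths cannot be decided in time $F(K)N^{o(K)}$ [10, Corollary 8]. ■

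The rest of the paper is organized as follows.

- In Section III, we define thin routings and show that optimal routings are thin.
- In Section IV, we find a routing that is at least as cheap as every thin routing (Theorem 9).
- In Section V, we solve the problem for the curves (1) exactly in time $N^{(KD)^{O(\alpha)}}$ (Theorem 10). In undirected networks, we handle all curves with $0<f_e(KD)\le\kappa f_e(1)$ in time $N^{(K\kappa)^{O(1)}}$ (Theorem 11). For the curves (1) with fixed $K$ and unbounded $D$, we give an approximation scheme if $G$ is undirected or all $\sigma_e=0$ (Theorem 12).

## III. Structure of Optimal Routings

Give each link a length $c_e>0$, write $c(F)=\sum_{e\in F}c_e$, and let $\Delta=1+c(E)$. Let $\delta(u,v)$ be the distance from $u$ to $v$, or $\Delta$ if there is no path. Then $\delta$ satisfies the triangle inequality, but it need not be symmetric. Define

$$B(v,\rho)=\{u:\ \delta(v,u)\le\rho\ \text{ and }\ \delta(u,v)\le\rho\}.$$

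Fix a routing. A node is *used* if it lies on some $P_i$. A *piece* is a subpath of a specified $P_i$, directed as in $P_i$, and it may be a single node. A family of pieces *covers* $S\subseteq V$ if, for every $i$, each node of $S$ on $P_i$ lies in a piece of $P_i$ from the family. By trimming, pieces of the same path can be made node-disjoint.

Let $\nu_\rho(S)$ be the least number of pieces of length at most $\rho$ that cover $S$. It is monotone and subadditive in $S$, and nonincreasing in $\rho$. Grouping the nodes of a piece by their position along it gives, for every positive integer $k$,

$$\nu_{\rho/k}(S)\le k\,\nu_\rho(S). \tag{2}$$

The routing is *$\Lambda$-thin* if $\nu_\rho(B(v,\rho))\le\Lambda$ for all $v\in V$ and $\rho>0$.

We twice use the following *greedy cover* of the nodes of $S$ on a path. Select the first such node, and then repeatedly select the first one that lies more than $\rho$ beyond the last selection. Each selected node starts one piece of length at most $\rho$. The subpath between consecutive selections is a *stretch*. Its *initial links* are those that begin at most $\rho$ along the stretch. Their total length exceeds $\rho$.

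### A. Polynomial Functions With Startup Cost

A path may take a long detour over links whose startup cost is already paid by other demands. Shortening that path alone may not help. We therefore reroute every demand that touches the detour.

*Lemma 2:* For the curves (1), let $c_e=\sigma_e+\mu_e$ and $\kappa=(KD)^\alpha$. In a directed or undirected network, every optimal routing is $7K\kappa^2$-thin.

*Proof:* Every link with nonzero load costs between $c_e$ and $\kappa c_e$. Fix $B=B(v,\rho)$. If $2\rho\ge\Delta$, two pieces per path suffice. Otherwise, each node of $B$ reaches every other by a path of length at most $2\rho$, which we call a shortcut.

Fix a path $P_j$ that meets $B$, and let $S$ be its subpath from the first to the last node in $B$. The nodes of $B$ divide $S$ into *sections*.

We first bound $\mu(S)=\sum_{e\in S}\mu_e$. Let $x_e'$ be the load due to demands other than $j$, and let $\pi_e=f_e(x_e'+d_j)-f_e(x_e')$. Then $\mu_e\le\pi_e\le\kappa c_e$. By optimality, $P_j$ is a cheapest path under the prices $\pi$, and hence so is $S$. Comparing $S$ with a shortcut gives

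$$\mu(S)\le2\kappa\rho. \tag{3}$$

Now consider every $P_i$ that has a node in $S$, including $P_j$. Let $a_i$ and $b_i$ be the first and last such nodes along $P_i$. Replace the part of $P_i$ between them by the following walk:

1. Follow $S$ forward from $a_i$ to the first node of $B$ at or after $a_i$.
2. Take a shortcut to the last node of $B$ on $S$ at or before $b_i$.
3. Follow $S$ forward to $b_i$.

Then remove cycles. The first and third parts of these walks touch at most $2K$ sections in all. Let $F$ be the set of links in the other sections, and let $Q$ be the set of links on the shortcuts, so that $c(Q)\le2K\rho$.

The retained prefixes and suffixes contain no link of $S$. A link of $F$ used to cost at least $c_e$, and it now carries no load unless it is in $Q$. A link of $Q$ now costs at most $\kappa c_e$. Any other link of $S$ was already active, so its cost grows by at most $\kappa\mu_e$. No remaining link gains load. By optimality, (3), and $K\le\kappa$,

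$$c(F)\le\kappa\,c(Q)+\kappa\,\mu(S)\le4\kappa^2\rho .$$

The nodes of $B$ on $P_j$ thus lie on at most $2K+1$ subpaths of total length $c(F)$. They are covered by at most $2K+1+4\kappa^2\le7\kappa^2$ pieces of length at most $\rho$. Summing over $j$ proves the lemma. ■

### B. General Functions in Undirected Networks

*Lemma 3:* Let $G$ be undirected, let $0<f_e(KD)\le\kappa f_e(1)$ for all $e$, and let $c_e=f_e(1)$. Every optimal routing is $7K^2\kappa$-thin.

*Proof:* Fix $v$ and $\rho$. If $4\rho\ge\Delta$, four pieces per path suffice, so assume $4\rho<\Delta$. Let $B'=B(v,2\rho)$. Call a link exceptional if some path uses it just before its first node in $B'$ or just after its last. There are at most $2K$ such links. Let $F$ consist of all other links with nonzero load and an end in $B'$.

On every path that meets $B'$, replace the part between its first and last nodes in $B'$ by a path of length at most $4\rho$, and remove cycles. The links on the replacements cost at most $4K\kappa\rho$ in total. Outside them, no link gains load, and every link of $F$ becomes idle. By optimality, $c(F)\le4K\kappa\rho$.

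Cover the nodes of $B(v,\rho)$ on $P_i$ greedily. The initial links of a stretch all begin in $B'$. They either include an exceptional link or contribute more than $\rho$ to $c(F)$. The stretches of $P_i$ are link-disjoint, so $P_i$ needs at most $1+2K+4K\kappa\le7K\kappa$ pieces. ■

## IV. Optimization Over Thin Routings

In this section, the curves and the positive lengths are arbitrary. We fix an integer $\Lambda\ge K$ and, for the analysis only, a $\Lambda$-thin routing. All implied constants are absolute.

A *step* is a pair $(i,e)$ with $e\in P_i$. It *crosses* $X\subseteq V$ if exactly one end of $e$ is in $X$. Let $\partial X$ be the number of crossing steps. This number is invariant under complement and subadditive under union and intersection. We also note the following.

> (∗) If $k$ pieces cover $X$, then all but at most $2k$ of the steps crossing $X$ lie within these pieces.

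Indeed, any other crossing step immediately precedes or follows one of the pieces.

### A. The Dynamic Program

A *one-sided ball* is a set $\{u:\delta(a,u)<\theta\}$ or $\{u:\delta(u,a)<\theta\}$, where $a\in V$ and $\theta\in\mathbb R$. There are $O(N^2)$ such sets, including $\emptyset$, $V$, and all singletons. Let $\mathcal R_W$ be the family of sets given by formulas in union, intersection, and complement with at most $W$ occurrences of one-sided balls. It can be listed in time $N^{O(W)}$.

A *split* of $X$ is a pair of disjoint subsets of $X$ that together contain all its used nodes. We call $X$ *$W$-reducible* if $X\in\mathcal R_W$, $\partial X\le W$, and either $|X|\le1$ or $X$ has a split into two $W$-reducible proper subsets. When exhibiting a split we need not check properness, because there is nothing to prove if one of the reducible parts is $X$ itself.

*Lemma 4:* For $W\ge K$, there is an algorithm with running time $N^{O(W\log W)}$ that returns a routing no more costly than the fixed one, provided that $V$ is $W$-reducible.

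*Proof:* We use variables $y_{i,e}\in\{0,1\}$. In an undirected network, we orient each link arbitrarily and also allow the value $-1$. The load is $x_e=\sum_id_i|y_{i,e}|$.

A *fragment* on $X$ is an assignment $y$ that vanishes on links with no end in $X$ and satisfies, at every node of $X$ and for every $i$, the conservation constraint of a unit $s_i$–$t_i$ flow. Its *interface* is its restriction to links with exactly one end in $X$. Its cost is $\sum_{v\in X}\sum_{e\ni v}f_e(x_e)/2$.

For each $X\in\mathcal R_W$ and each interface with at most $W$ nonzero entries, we store the cheapest fragment found. We process the sets by increasing cardinality. If $|X|\le1$, the interface determines the assignment, and we test it directly. Otherwise, we try all pairs of stored fragments on disjoint proper subsets $X_1,X_2$ of $X$. We accept a pair if

- the two fragments agree on links between $X_1$ and $X_2$, and
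- no node of $X\setminus(X_1\cup X_2)$ is a terminal or an end of a link with a nonzero entry.

An accepted pair combines into a fragment on $X$ whose cost is the sum of the two costs. Both acceptance and the resulting interface depend only on the two interfaces.

By induction, for every $W$-reducible $X$, the table holds a fragment that has the same interface as the fixed routing and costs no more than its restriction to $X$. A fragment on $V$ contains an $s_i$–$t_i$ path for each $i$, and discarding the remaining flow does not raise the cost. The running time is polynomial in the table size, which is $N^{O(W)}(2KN+1)^W=N^{O(W\log W)}$. ■

It remains to show that $V$ is $W$-reducible for some $W$ polynomial in $\Lambda$.

### B. Choosing Radii

To measure how deep a node lies inside a region, we describe regions by real functions. An *atom* is a function $\theta-\delta(a,\cdot)$ or $\theta-\delta(\cdot,a)$ that is nowhere zero on $V$. A *gauge* of size $k$ is built from $k$ occurrences of atoms by $\min$, $\max$, and negation.

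At each node, a gauge equals one of its atoms up to sign, so it is nowhere zero. We write $[\Phi]=\{u:\Phi(u)>0\}$. If $\Phi$ has size $k$, then $\{\Phi>t\}$ and $\{\Phi\ge t\}$ belong to $\mathcal R_k$ for every real $t$.

A gauge $\Phi$ is *$\tau$-tame* if

$$\partial[\Phi]\le\tau\quad\text{and}\quad\nu_\eta(\{|\Phi|\le\eta\})\le\tau\ \text{ for all }\eta>0.$$

It is *$\tau$-tame inside* if the same holds with $\{0<\Phi\le\eta\}$ in place of $\{|\Phi|\le\eta\}$. Negation preserves tameness. The minimum of a $\tau$-tame and a $\tau'$-tame gauge is $(\tau+\tau')$-tame.

*Lemma 5:* Let $\mathcal I$ be a family of at most $m$ pieces, each of length at most $r$. Let $h$ be $\delta(a,\cdot)$ or $\delta(\cdot,a)$. Every open interval of length $r$ contains a $\theta$ such that $\phi=\theta-h$ is an atom and

(i) $\phi$ changes sign on at most $13m$ steps within the pieces;

(ii) $\nu_\eta(S\cap\{|\phi|\le\eta\})\le37m$ for every $\eta>0$ and every $S$ covered by $\mathcal I$.

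*Proof:* If $h=\delta(\cdot,a)$, read the pieces backward. In either case, a step from $u$ to $u'$ along $e$ then satisfies $h(u')\le h(u)+c_e$. Associate the interval $[h(u),h(u)+c_e]$ with this step. Let $g$ be the sum of the indicator functions of these intervals over all steps of all pieces, so that $\int g\le mr$.

The Hardy–Littlewood inequality [18, Theorem 7.4] states that the set of $\theta$ with $\sup_{\eta>0}\frac1{2\eta}\int_{\theta-\eta}^{\theta+\eta}g>\lambda$ has measure at most $(3/\lambda)\int g$. For $\lambda=6m$, this is at most $r/2$. We can therefore choose $\theta$ in the given interval, distinct from all values of $h$ and all interval endpoints, such that

$$\int_{\theta-\eta}^{\theta+\eta}g\le12m\eta\qquad\text{for all }\eta>0. \tag{4}$$

Since $g$ is constant near $\theta$, we have $g(\theta)\le6m$. So $h$ passes $\theta$ upward on at most $6m$ steps. Upward and downward passages alternate on each piece, which gives (i).

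For (ii), cover the nodes with $|h-\theta|\le\eta$ on each piece greedily, using length $\eta$. We claim that each stretch contributes at least $\eta$ to $\int_{\theta-3\eta}^{\theta+3\eta}g$.

*Case 1)* Some node of the stretch has $h<\theta-2\eta$. The stretch ends with $h\ge\theta-\eta$, so its intervals cover $(\theta-2\eta,\theta-\eta)$.

*Case 2)* There is no such node. Then every initial link $e$ begins at a node with $|h-\theta|\le2\eta$ and contributes at least $\min\{c_e,\eta\}$. These contributions sum to at least $\eta$.

By (4), there are at most $36m$ stretches, and hence at most $37m$ selected nodes. ■

We call such an atom *good for $\mathcal I$*. A gauge of size $k$ whose atoms are all good for $\mathcal I$ satisfies (i) and (ii) with the bounds $13km$ and $37km$.

### C. Separating Marked Nodes

*Lemma 6:* Let $n\ge2$ used nodes be marked. Then $V$ can be partitioned into $n$ *cells*, each containing exactly one mark. Each cell has the form $[\Gamma]$, where $\Gamma$ has size at most $\gamma\Lambda^2\log n$ and is $\gamma\Lambda^2\log n$-tame. Here $\gamma$ is an absolute constant.

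*Proof:* It suffices to find an $O(\Lambda^2)$-tame gauge $\Gamma$ of size $O(\Lambda)$ such that $[\Gamma]$ and $[-\Gamma]$ each contain at most $7n/8$ marks. We then recurse on the marks of each side. A final cell is described by the minimum of the $O(\log n)$ signed gauges along its branch.

Let $R$ be the least radius for which some ball $B(v,R)$ contains more than $n/2$ marks. This ball has at least two nodes, so $R>0$. By thinness and (2), $B(v,3R)$ is covered by a family $\mathcal I$ of at most $12\Lambda$ pieces of length at most $R/4$. All atoms below are chosen good for $\mathcal I$. First choose

$$\phi^+=\theta^+-\delta(v,\cdot),\qquad\phi^-=\theta^--\delta(\cdot,v),\qquad\theta^\pm\in(R,5R/4).$$

Assign each mark in $B(v,R)$ to one piece that contains it. For each piece that receives marks, let $a$ be a median of these marks in the order of the piece. By the choice of $R$, the ball $B(a,R/2)$ contains at most $n/2$ marks. Hence one of the sets $\{\delta(a,\cdot)\le R/2\}$ and $\{\delta(\cdot,a)\le R/2\}$ contains at most $3n/4$ marks. Choose an atom with center $a$ in that direction, with $\theta\in(R/4,R/2)$. It is positive on at most $3n/4$ marks, and these include at least half of the marks assigned to the piece.

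List these atoms as $\phi_1,\dots,\phi_k$, and let

$$\Gamma_l=\min\{\phi^+,\ \phi^-,\ \max\{\phi_1,\dots,\phi_l\}\}.$$

The set $[\Gamma_k]$ contains more than $n/4$ marks, and each atom adds at most $3n/4$. Let $\Gamma$ be the first $\Gamma_l$ that is positive on at least $n/8$ marks. It is positive on at most $7n/8$ marks, as required.

It remains to check tameness. We have $\{\Gamma\ge-\eta\}\subseteq B(v,5R/4+\eta)$. For $\eta\le R$, this set is covered by $\mathcal I$. Lemma 5 and (∗) then bound both $\partial[\Gamma]$ and $\nu_\eta(\{|\Gamma|\le\eta\})$ by $O(\Lambda^2)$. For $\eta>R$, the set lies in $B(v,3\eta)$, and thinness gives the bound $3\Lambda$. ■

Marking all used nodes would already give a quasi-polynomial algorithm. The logarithm arises because a cell remembers every cut that created it. We next show how to discard old cuts.

### D. Peeling a Region

We peel a region $[\Phi]$ in layers on which $\Phi$ is roughly constant. Each layer is described by new balls, with no reference to $\Phi$. Set

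$$w=6m,\qquad\tau=150m^2,\qquad M=5000\,w\tau,$$

where $m$ is the least positive integer with $m\ge K+\gamma\Lambda^2\log M$. Since $M=O(m^3)$, we have $m=O(\Lambda^2\log\Lambda)$. Call a gauge *simple* if it has size at most $w$ and is $\tau$-tame inside.

*Lemma 7:* Let $\Phi$ be simple, let $p\ne q$ be used nodes, let $\rho>0$, and put $r=\rho/16$. There is a partition of $V$ into at most $M$ cells $C=[\Gamma_C]$ that separates $p$ from $q$, where each $\Gamma_C$ has size at most $m$ and is $m$-tame. There are also gauges $\chi_C$ of size at most $2m$ such that the sets $A_C=C\cap[\chi_C]$ and $A=\bigcup_CA_C$ have the following properties.

(a) $A$ contains every used node with $\rho<\Phi\le2\rho$, and $3\rho/4<\Phi\le9\rho/4$ at every node of $A$.

(b) $\nu_r(A_C)\le m$ and $\partial A_C\le29m^2$.

(c) $\nu_\eta(C\cap\{|\chi_C|\le\eta\})\le74m^2$ for $0<\eta\le r$.

(d) The *remainder* $X'=\{0<\Phi\le5\rho/4\}\setminus A$ has $\partial X'=O(Mm^2)$.

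*Proof:* A bar over a function denotes its truncation to $[-3\rho,3\rho]$. Truncation commutes with $\min$, $\max$, and negation. So if every truncated atom of $\Phi$ differs by at most $\beta$ between two nodes, then so does $\bar\Phi$.

*Choosing pieces.* Let $S=\{0<\Phi\le3\rho\}$. By (2), $S$ is covered by at most $48\tau$ pieces of length at most $r$, node-disjoint on each path.

Along one such piece, each atom has either total increase or total decrease at most $r$. Its truncation therefore has total variation at most $6\rho+2r=98r$. The variations of all truncated atoms sum to at most $98wr$. Grouping nodes by the cumulative value of this sum, we divide the piece into at most $98w$ node-disjoint subpieces, on each of which every truncated atom varies by at most $r$.

Let $\mathcal I$ be the family of all subpieces. It covers $S$ and has at most $M-2$ members.

*Nodes near a piece.* Let $I\in\mathcal I$ run from $a$ to $b$, and let $u$ be any node with

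$$\delta(a,u)\le3r\quad\text{and}\quad\delta(u,b)\le3r. \tag{5}$$

For an atom $\phi=\theta-\delta(v,\cdot)$, the triangle inequality gives $\phi(a)-3r\le\phi(u)\le\phi(b)+3r$. For an atom $\theta-\delta(\cdot,v)$, the same holds with $a$ and $b$ exchanged. These inequalities survive truncation. Hence

$$|\bar\Phi(u)-\bar\Phi(z)|\le4r=\rho/4\qquad\text{for all }z\in I. \tag{6}$$

*Choosing cells.* Apply Lemma 6, marking $p$, $q$, and the first node of every piece in $\mathcal I$. Let $\mathcal I_C$ consist of the pieces that meet the cell $C$. Each of them either starts at the mark of $C$ or contains a step that crosses $C$. At most $K$ pieces start at any one node, and distinct pieces share no step. So $|\mathcal I_C|\le K+\partial C\le m$.

*Choosing $\chi_C$.* Call a piece *central* if it contains a node with $\rho<\Phi\le2\rho$. For each central $I\in\mathcal I_C$, running from $a_I$ to $b_I$, use Lemma 5 to choose $\theta_I,\theta_I'\in(r,2r)$ so that both atoms below are good for $\mathcal I_C$. Define

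$$\chi_C(u)=\max_{I}\ \min\{\theta_I-\delta(a_I,u),\ \theta_I'-\delta(u,b_I)\},$$

where $I$ ranges over these central pieces. If there are none, let $\chi_C=-2r-\delta(p,\cdot)$, for which (b) and (c) are trivial.

*Verification.* A used node with $\rho<\Phi\le2\rho$ lies in a central piece that meets its cell $C$. This piece has length at most $r$, so the node is in $A_C$. Conversely, if $\chi_C(u)\ge-r$, then (5) holds for some central piece, and (6) gives $3\rho/4<\Phi(u)\le9\rho/4$. This proves (a).

The same argument shows that $C\cap\{\chi_C\ge-r\}$ is contained in $S$ and is thus covered by $\mathcal I_C$. This gives $\nu_r(A_C)\le m$, and Lemma 5 gives (c).

By (∗), all but $2m$ of the steps crossing $A_C$ lie within $\mathcal I_C$. Each of those crosses $C$ or changes the sign of $\chi_C$. Hence $\partial A_C\le2m+m+26m^2\le29m^2$, which completes (b).

Finally, $X'$ is covered by $\mathcal I$. Consider a step within a piece of $\mathcal I$ with ends $u\in X'$ and $u'\notin X'$. By (a), $\Phi(u)\le\rho$, so $\Phi(u')\le\rho+r<5\rho/4$. Therefore $u'\notin[\Phi]$ or $u'\in A$. By (∗), $\partial X'\le2M+\tau+29Mm^2$. ■

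*Lemma 8:* There is a $W=O(Mm^2)$ such that $[\Phi]$ is $W$-reducible for every simple gauge $\Phi$.

*Proof:* Let $W$ be a sufficiently large constant multiple of $Mm^2$. We use induction on the number of used nodes in $X=[\Phi]$. Note that $X\in\mathcal R_w$ and $\partial X\le\tau$. The empty set and all singletons are $W$-reducible, since at most $2K$ steps cross them. This settles the case of at most one used node.

Otherwise, choose distinct used nodes $p,q\in X$. For $j\ge0$, apply Lemma 7 with $\rho_j=2^{1-j}\max\Phi$. Denote its set $A$ by $A^j$ and its remainder by $X_j$. By (a), $A^0=\emptyset$, so $X_0=X$. For large $j$, the set $X_j$ is empty. Each $X_j$ is described by $O(Mm)$ one-sided balls, and $\partial X_j\le W$ by (d).

For $j\ge1$, let $Y_j=A^j\setminus A^{j-1}$. We claim that $(X_j,Y_j)$ is a split of

$$X_{j-1}=\{0<\Phi\le5\rho_j/2\}\setminus A^{j-1}.$$

The two sets are disjoint, and $Y_j\subseteq X_{j-1}$ by (a). Also $X_j\subseteq X_{j-1}$, because $\Phi>3\rho_j/2$ on $A^{j-1}$. Now let $u\in X_{j-1}$ be used. Since $u\notin A^{j-1}$, property (a) gives $\Phi(u)\le2\rho_j$. If $u\notin Y_j$, then $u\notin A^j$, so $\Phi(u)\le\rho_j$ and $u\in X_j$. This proves the claim. By downward induction on $j$, it now suffices to show that every $Y_j$ is $W$-reducible.

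Let $C$ range over the cells of level $j$, and $C'$ over those of level $j-1$. Then $Y_j$ is the disjoint union of the sets

$$Z_{C,C'}=A_C\cap(C'\setminus A_{C'})=[\Psi],\qquad\Psi=\min\{\Gamma_C,\ \chi_C,\ \Gamma_{C'},\ -\chi_{C'}\}.$$

We check that $\Psi$ is simple. Its size is at most $6m=w$. By (b), $\partial[\Psi]\le58m^2+m\le\tau$. For the covering condition, there are two cases.

*Case 1)* $\eta\ge\rho_j/16$. By (b), $\nu_\eta([\Psi])\le\nu_\eta(A_C)\le m$.

*Case 2)* $\eta<\rho_j/16$. A node with $0<\Psi\le\eta$ lies in $C\cap C'$, and one of the four gauges has absolute value at most $\eta$ there. By the tameness of the cells and by (c) at both levels, $\nu_\eta(\{0<\Psi\le\eta\})\le2m+148m^2\le\tau$.

Moreover, $Z_{C,C'}\subseteq X\cap C$ omits $p$ or $q$. By the induction hypothesis, it is $W$-reducible.

We now assemble $Y_j$. For each $C$, add the sets $Z_{C,C'}$ one at a time. Then add the resulting unions one at a time. Every intermediate set has the form

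$$\Bigl(\bigcup_{C\in\mathcal C}A_C\Bigr)\cap\Bigl(\bigcup_{C'\in\mathcal C'}(C'\setminus A_{C'})\Bigr)$$

for families $\mathcal C,\mathcal C'$ of at most $M$ cells each. Such a set is described by $O(Mm)$ one-sided balls and is crossed by $O(Mm^2)$ steps. Each of these sets in turn is therefore $W$-reducible, and the last one is $Y_j$. ■

*Theorem 9:* Given nondecreasing curves, positive lengths, and an integer $\Lambda\ge K$ for which a $\Lambda$-thin routing exists, one can find in time $N^{O(\Lambda^{11})}$ a routing that costs no more than any $\Lambda$-thin routing.

*Proof:* Fix any $\Lambda$-thin routing, and let $\Phi=2\Delta-\delta(s_1,\cdot)$. Then $\Phi\ge\Delta$, so $[\Phi]=V$ and $\partial[\Phi]=0$. The set $\{0<\Phi\le\eta\}$ is empty for $\eta<\Delta$. For $\eta\ge\Delta$, it is covered by the $K$ whole paths. Thus $\Phi$ is simple.

By Lemma 8, $V$ is $W$-reducible for a value $W=O(m^5)=O(\Lambda^{10}\log^5\Lambda)$ that depends only on $\Lambda$. Apply Lemma 4. ■

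## V. Algorithms for Power Minimization

### A. Demands of Bounded Size

*Theorem 10:* For the curves (1) and $K$ demands with sizes in $[1,D]$, an optimal routing in a directed or undirected network can be found deterministically in time $N^{(KD)^{O(\alpha)}}$.

*Proof:* Apply Theorem 9 with $c_e=\sigma_e+\mu_e$ and $\Lambda=\lceil7K(KD)^{2\alpha}\rceil$. By Lemma 2, every optimal routing is $\Lambda$-thin. ■

Curves with both subadditive and superadditive parts were left for future study in [1]. For few demands in an undirected network, a bound on their total growth suffices, whatever their shape. This covers, for example, step functions that model a discrete set of link speeds.

*Theorem 11:* In an undirected network whose curves are nondecreasing and satisfy $0<f_e(KD)\le\kappa f_e(1)$, an optimal routing can be found deterministically in time $N^{(K\kappa)^{O(1)}}$.

*Proof:* Combine Lemma 3 with Theorem 9. ■

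### B. Demands of Arbitrary Size

Unless P = NP, Lemma 1 rules out an exact polynomial algorithm when $D$ is unbounded. As in [1], we group the demands by size. We place the group boundaries at large gaps, so that the groups barely affect one another.

*Theorem 12:* Fix $K$, $\alpha$, and $\varepsilon\in(0,1]$. For the curves (1) and arbitrary demand sizes, a $(1+\varepsilon)$-approximation can be found in polynomial time, provided that $G$ is undirected or all $\sigma_e=0$.

*Proof:* Define $\eta$ by $(1+\eta)^\alpha=1+\varepsilon$. Sort the sizes in decreasing order, and start a new group whenever $d_{i+1}\le\eta d_i/K$. Sizes within a group differ by a factor of at most $(K/\eta)^K$. The total size of all later groups is at most $\eta$ times any size in the current group.

A *plan* is a list of node pairs, each owned by a demand and given that demand's size. We require that each $s_i$ be joined to $t_i$ by a chain of pairs owned by $i$ or by demands of earlier groups.

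Given a plan with $O(K^6)$ pairs, route the pairs of each group $g$ optimally on their own, at cost $\mathrm{Opt}_g$. After rescaling the sizes and the $\mu_e$, Theorem 10 does this in polynomial time. Then route each demand along its chain and remove cycles.

Consider a link $e$ of the resulting routing. Let $g$ be the first group whose solution uses $e$, and let $x_{e,g}$ be its load in that solution. Earlier groups put no load on $e$, group $g$ puts at most $x_{e,g}$, and later groups put at most $\eta x_{e,g}$. The total cost is therefore at most $(1+\varepsilon)\sum_g\mathrm{Opt}_g$. It remains to find a plan with $\sum_g\mathrm{Opt}_g\le\mathrm{Opt}$.

*Case 1)* All $\sigma_e=0$. By superadditivity, the plan consisting of the pairs $(s_i,t_i)$ suffices.

*Case 2)* $G$ is undirected. We try all plans with $O(K^6)$ pairs and keep the cheapest routing. To see that a suitable plan exists, we extract *segments* from an optimal routing, one group at a time.

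Let $H$ be the union of the segments of earlier groups. Inductively, each component of $H$ contains a source, so there are at most $K$ components. For a demand $i$ in the current group, follow $P_i$. On reaching a new component of $H$, jump to the last node of $P_i$ in that component. The parts of $P_i$ that are not skipped form at most $K+1$ segments. They use no link of $H$. Together with $H$, they connect $s_i$ to $t_i$ and to each of these segments, which maintains the induction.

Declare as breakpoints all segment ends, together with one common node for every two segments that meet. Cut each segment at every breakpoint on it. The ends of the resulting $O(K^6)$ parts form a plan, because breakpoints in the same component of $H$ remain joined by a chain of parts from earlier groups. Each link is used by the parts of at most one group, with no more than its load in the optimal routing. Hence $\sum_g\mathrm{Opt}_g\le\mathrm{Opt}$. ■

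### C. Disjoint Paths With Bounded Detours

Theorem 9 also extends the tractability of disjoint shortest paths. For $\lambda\ge1$, call a path *$\lambda$-straight* if each of its subpaths is at most $\lambda$ times as long as the distance from its first node to its last.

*Corollary 13:* Suppose that $K$ pairs in a directed or undirected graph with positive lengths can be joined by edge-disjoint $\lambda$-straight paths of total length $L$. Then edge-disjoint paths of total length at most $L$ can be found in time $N^{(K\lambda)^{O(1)}}$.

*Proof:* The nodes of $B(v,\rho)$ on a $\lambda$-straight path lie on one subpath of length at most $2\lambda\rho$. So the given paths are $K\lceil2\lambda\rceil$-thin. Apply Theorem 9 to unit demands, with $f_e(x)=c_e$ for $0<x\le1$ and $f_e(x)=\Delta$ for $x>1$. The result costs at most $L<\Delta$, so its paths are edge-disjoint. ■

*Remarks:* The paths returned need not themselves be $\lambda$-straight. Some restriction on detours is necessary, since finding two disjoint paths in a directed graph is NP-hard [14].

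## VI. Conclusion

For a fixed number of demands of bounded size, power minimization under the curves (1) is solvable exactly in polynomial time, even in directed networks. When the sizes are unbounded, two demands already make it NP-hard for $\alpha>1$. In the undirected model of [1], an approximation scheme still exists for every fixed number of demands. Our exponents are far too large for practical use, and we report no experiments.

Three questions remain open. The first is whether the exponent for unit demands can be brought close to the linear lower bound of Lemma 1. The second is whether Theorems 11 and 12 hold in all directed networks. The third is whether a $(1+\varepsilon)$-approximation can be found in time $F(K,\varepsilon)N^{O(1)}$.
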